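# The number of Markov states needed for multistage stochastic programming problems driven by elliptic diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Stochastic Dual Dynamic Programming keeps one collection of cuts for each state of a finite skeleton of the data process. We determine how many states are needed when the data come from a time-homogeneous, uniformly elliptic diffusion in $\mathbb R^p$. The diffusion matrix need only be bounded and continuous (measurable if $p\le2$), and the drift measurable with linear growth. For a fixed horizon, $O(\log^p(1/\varepsilon))$ states suffice for nested distance $\varepsilon$. The approximation can keep all one-step conditional means, so martingale prices remain martingales. If the drift is bounded and there are at least two random stages, this order is also necessary, for every single diffusion of the class. The upper bound comes from an exact expansion of the transition kernel into nonnegative terms. Under recourse and growth conditions, truncating the expansion gives cuts that are valid for the original nested mean-CVaR problem, and a policy that is $\varepsilon$-optimal under the true distribution.

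## 1 Introduction

Prices, demands and inflows are usually modeled by Markov processes with a continuum of states, whereas the algorithms of multistage stochastic programming need a finite description of the past. Stochastic Dual Dynamic Programming (SDDP, Pereira and Pinto 1991) assumes that the stages are independent. Its Markov variant (Philpott et al. 2013; Löhndorf and Shapiro 2019) admits dependence through a finite chain, at the price of one collection of cuts per state and stage. The size of the chain is therefore a basic measure of what time dependence costs.

The usual constructions make this size polynomial in the accuracy. A lattice or tree within nested distance $\varepsilon$ of a process with densities in $\mathbb R^p$ needs at least order $\varepsilon^{-p}$ nodes per stage (Graf and Luschgy 2000; see Pflug and Pichler 2026 for trees). Random grids approximate optimal values with order $\varepsilon^{-2}$ nodes under conditions on the transition densities (Rust 1997). Moreover, the bounds computed by SDDP generally refer to the discretized model only, and that model may contain arbitrage which the original does not (Klaassen 2002).

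Šmíd and Kozmík (2024) separated the values of the approximating process from its memory. Their *smoothed quantization* has continuous distributions, but it depends on the past through finitely many states, so the lower bound for lattices does not apply to it directly. They proved convergence in nested distance for $p=1$, without a rate, and repaired false arbitrage by a problem-dependent adjustment. Their computations suggested that the error of the policy may decay exponentially in the number of states. They also asked whether protection against arbitrage can be built into the construction.

In this paper, we find the best rate that any model of this kind can achieve. We allow each conditional distribution to be an arbitrary mixture of $k$ fixed distributions. Let $\xi$ be a time-homogeneous, uniformly elliptic diffusion satisfying Assumption D below, observed at times $0,\dots,T$. We prove that, for $k>2^p$,

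$$
\exp(-Ck^{1/p})\ \le\ \inf_{\varsigma\text{ with }k\text{ states}}\mathbf d(\xi,\varsigma)\ \le\ C\exp(-ck^{1/p}),\tag{1}
$$

where $\mathbf d$ is the nested distance. The upper bound allows a drift of linear growth. The lower bound requires a bounded drift and $T\ge2$. No smoothness of the coefficients is assumed. The upper bound is attained with exact conditional means, and it extends to exponentials of the process.

Several related results are known. Kendall and Montana (2002) showed that a two-step transition density is a countable sum of nonnegative separable terms. Kontoyiannis and Meyn (2017) approximated diffusions by finite hidden Markov models under a Lyapunov condition. Both results are qualitative. Li and El Gamal (2017) bounded the entropy of a discrete latent variable for log-concave densities. Exponential rates for approximating a single Gaussian mixture by finite ones were obtained by moment matching (Wu and Verdú 2010; Ma et al. 2024). For equations with rough coefficients, accurate approximations of low rank can be obtained by iterating a small gain in regularity (Bebendorf and Hackbusch 2003; Koch et al. 2021), and we use this idea too.

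Those low-rank approximations have factors of both signs. Cuts can only be combined with nonnegative weights, and the nonnegative rank of a matrix can be far larger than its rank (Fiorini et al. 2015). Our main step shows that, for diffusions, nonnegativity costs only a constant factor. We duplicate each state of a crude nonnegative model a bounded number of times. Signed corrections are then stored in the differences between the copies, one spatial scale after another. The diffusion smooths the earlier corrections, which frees the same copies for the next scale. The lower bound follows from counting the eigenvalues of a killed process and does not need reversibility.

The paper is organized as follows. Sections 2 and 3 introduce the problem and the class of approximations. Section 4 contains the exact expansion and the proof of (1). Section 5 derives valid cuts and bounds for the policy, Sect. 6 applies the results to emission trading, and Sect. 7 concludes. Auxiliary results are proved in the Appendix.

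## 2 Risk averse multistage problem

Following Šmíd and Kozmík (2024), we consider

$$
\begin{aligned}
v=\inf\ &c_0'x_0+\sigma_1\big(c_1'x_1+\dots+\sigma_T(c_T'x_T)\big)\\
\text{s.t. }&A_0x_0=b_0,\qquad A_t\begin{bmatrix}x_{t-1}\\x_t\end{bmatrix}=b_t\quad(1\le t\le T),\\
&x_t\ge0,\quad x_t\text{ is }\mathcal F_t\text{-measurable}\quad(0\le t\le T).
\end{aligned}\tag{2}
$$

The data $(A_t,b_t,c_t)$ are Borel functions of $(\xi_t,\eta_t)$. The process $\eta$ is stagewise independent and independent of $\xi$, the initial values are deterministic, and $(\mathcal F_t)$ is generated by $(\xi,\eta)$. The mappings $\sigma_t$ are mean-CVaR with weight $\lambda\in[0,1]$ and tail probability $\alpha\in(0,1]$. By Rockafellar and Uryasev (2002),

$$
\sigma_t(z)=\inf_{u\in\mathbb R}\mathbb E(\psi(u,z)\mid\mathcal F_{t-1}),\qquad \psi(u,z)=(1-\lambda)z+\lambda u+\tfrac\lambda\alpha(z-u)_+ .
$$

We write $|\cdot|$ for the maximum norm and $D(R)=\{x\in\mathbb R^p:|x|\le R\}$.

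**Assumption D** We have $\xi_t=X_t$, where $X$ is the diffusion with generator $\frac12\sum a_{ij}(x)\partial_i\partial_j+\sum m_i(x)\partial_i$. The coefficients are Borel, the eigenvalues of the symmetric matrix $a(x)$ lie in $[\Lambda^{-1},\Lambda]$, and $|m(x)|\le\Lambda(1+|x|)$. The martingale problem for $a$ with zero drift is well posed.

The last condition holds whenever $a$ is continuous or $p\le2$. By Girsanov's theorem and localization, it gives well-posedness for every drift of linear growth (Stroock and Varadhan 1979, Chaps. 6, 7 and 10).

Let $\mu_s(x,\cdot)$ be the law of $X_s$ given $X_0=x$, and put $\mu=\mu_1$. The total variation norm of a signed measure is denoted by $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $p$, $\Lambda$, $T$ and $\xi_0$, but never on the number of states.

**Proposition 1** *Under Assumption D, the following hold.*

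*(i) $\mathbb E_x\exp(c\sup_{s\le T}|X_s|^2)\le Ce^{C|x|^2}$ for all $x$.*

*(ii) For each $H\ge1$ there is $\theta=\theta(p,\Lambda,H)\in(0,\frac12]$ such that*

$$
\mu_{2s}(x,\cdot)\ge\theta\mu_s(y,\cdot),\qquad \|\mu_s(x,\cdot)-\mu_s(y,\cdot)\|\le\theta^{-1}\big(|x-y|/\sqrt s\big)^\theta
$$

*whenever $0<s\le1$, $|x-y|\le H\sqrt s$ and $\sqrt s\,\min(|x|,\sup|m|)\le H$.*

*(iii) There is $C_0$ such that, for all $x,y$ and all $s<s'$ in $\{\frac16,\frac26,\dots,1\}$,*

$$
\mu_s(y,\cdot)\le e^{C_0(1+|x|^2+|y|^2)}\mu_{s'}(x,\cdot).
$$

**Proof** Part (i) follows from Gronwall's lemma and the exponential martingale inequality.

For smooth coefficients, (ii) consists of the Harnack and Hölder estimates of Krylov and Safonov (1981), applied to $(s,x)\mapsto\mu_sf(x)$ after parabolic scaling. Their constants depend only on the ellipticity and on a local bound for the scaled drift. Diffusions with mollified coefficients converge in law to $X$, by the argument of Krylov (1980, Sect. 2.6) and well-posedness. Both inequalities pass to weak limits.

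For (iii), let $n=6\lceil1+|x|^2+|y|^2\rceil$. Divide the segment from $y$ to $x$ into $n(s'-s)$ equal parts, and apply (ii) to each part with time step $1/n$ and $H=12$. □

## 3 Nested distance and finite-state models

A *nested transportation* between processes $\xi$ and $\varsigma$ is a joint law under which, given both histories up to $t-1$, the variables $\xi_t$ and $\varsigma_t$ have the same laws as given their own histories. The *nested distance* (Pflug and Pichler 2012) is

$$
\mathbf d(\xi,\varsigma)=\inf\ \mathbb E\sum_{t=1}^T\|\xi_t-\varsigma_t\|_1,
$$

where the infimum is over nested transportations.

**Definition 1** A *$k$-state model* is a Markov process $\varsigma$ with $\varsigma_0=\xi_0$ and transition kernels

$$
\nu_t(x,\cdot)=\sum_{i=1}^k\varphi_{t,i}(x)\,\omega_{t,i},
$$

where the $\omega_{t,i}$ are probability measures and the $\varphi_{t,i}$ are nonnegative Borel functions with sum one.

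The indices of the selected components form a finite Markov chain, the *skeleton*. A lattice with $k$ nodes per stage is a $k$-state model, and so is a smoothed quantization with $k$ cells per stage. Section 5 shows how such a mixture leads to $k$ collections of cuts.

We treat kernels as operators, acting on functions to the right and on measures to the left. Functions, including indicators $1_D$, also act by multiplication. For a signed kernel $M$, put $\|M\|=\sup_x\|M(x,\cdot)\|$; the words "within $\varepsilon$" refer to this norm. Write $(f\otimes g)(x,\cdot)=f(x)g$.

**Definition 2** A kernel has *rank* at most $r$ if it equals $\sum_{i\le r}f_i\otimes g_i$, with bounded Borel functions $f_i$ and finite signed measures $g_i$. It has *nonnegative rank* at most $r$ if all $f_i$ and $g_i$ can be taken nonnegative.

We shall use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

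## 4 Skeleton of a diffusion

We divide a stage into many short steps and rescale them to unit length. Only two properties of the rescaled process are needed.

**Definition 3** A Markov semigroup $(P_s)$ on $\mathbb R^p$ is *$\theta$-regular*, $\theta\in(0,\frac12]$, if for all $0<s\le1$,

$$
P_{2s}(x,\cdot)\ge\theta P_s(y,\cdot)\quad\text{whenever }|x-y|\le\sqrt s,\tag{3}
$$

$$
\int e^{8|y-x|^2/s}P_s(x,dy)\le2\quad\text{for all }x.\tag{4}
$$

In statements about such semigroups, constants depend only on $p$ and $\theta$.

**Remark 1** There are $\kappa\ge3$ and $\theta$, depending only on $p$ and $\Lambda$, with the following property. If Assumption D holds, $n\ge1$ and $\sup|m|\le2\Lambda\sqrt n$, then $Y_s=\kappa^{-1}\sqrt n\,X_{s/n}$ has a $\theta$-regular semigroup. Indeed, the drift of $Y$ is at most $2\Lambda/\kappa$ and its diffusion matrix is at most $\Lambda/\kappa^2$, which gives (4) for large $\kappa$. Proposition 1(ii) then gives (3).

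Let $Y$ be the process of a $\theta$-regular semigroup. Since $\max_{i\le n}|Y_i-Y_0|^2\le n\sum_{i\le n}|Y_i-Y_{i-1}|^2$, condition (4) implies

$$
\mathbb E_x\exp\Big(\frac8n\max_{i=0,\dots,n}|Y_i-x|^2\Big)\le2^n.\tag{5}
$$

A *dyadic cube* is a set $B=h(j+[0,1)^p)$ with $j\in\mathbb Z^p$ and $h\in\{1,2,4,\dots\}$. Its center is $z_B$. If $h\ge2$, its *children* are the $2^p$ dyadic cubes of side $h/2$ that it contains. The letter $I$ always denotes a dyadic cube of side one. With $\pi_I=P_{1/2}(z_I,\cdot)$, conditions (3) and (4) give

$$
P_1=\Phi+\Psi,\quad \Phi=\theta\sum_I1_I\otimes\pi_I,\quad\Psi\ge0,\qquad \pi_I(I)\ge\tfrac12,\quad P_1(z_I,I)\ge\tfrac12.\tag{6}
$$

For a dyadic cube $B$ of side $h$, put $w_B(x)=\exp(|x-z_B|^2/h)$. For functions, measures and kernels, respectively, define

$$
\|f\|_B=\sup w_B|f|,\qquad\|g\|_B=\int w_B\,d|g|,\qquad\|M\|_B=\|w_BMw_B\|.
$$

The norms $\|\cdot\|_B^*$ are defined in the same way with $w_B^{3/2}$ in place of $w_B$.

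The next Proposition is the core of the paper.

**Proposition 2** *Let $(P_s)$ be $\theta$-regular. For every integer $n\ge6$, the kernel $1_{D(n)}P_n$ is within $Ce^{-cn}$ of a kernel of nonnegative rank at most $Cn^p$.*

**Proof** Let $q$ be a large integer and put

$$
K=3C_2q^{2p+1},\qquad\gamma=\sqrt{\theta/K},
$$

where $C_2$ is the constant of Lemma 3 in the Appendix. Whenever we say that an inequality holds for large $q$, it holds for all $h\ge2$ once $q\ge q_0(p,\theta)$. We fix such a $q$.

*Step 1: unit cubes.* Apply Lemma 1 with $L=2q+6$ to write $1_IP_1=S_I+E_I$. By (6),

$$
P_2=\sum_I(W_I+\Psi S_I),\qquad W_I=\theta1_I\otimes\pi_IP_1+\Psi E_I.\tag{7}
$$

The kernels $\Psi S_I$ have bounded nonnegative rank, so only the $W_I$ require work.

For $y\in I$ we have $|x-z_I|^2\le2|x-y|^2+\frac12$. Hence (4) gives $w_I(x)P_1(x,I)\le2e^{1/2}$ for all $x$, and $P_1w_I^2\le2e$ on $I$. By the Cauchy–Schwarz inequality, $E_Iw_I\le(2e)^{1/2}e^{-L/2}$. Therefore

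$$
\|\Psi E_I\|_I\le8e^{-L/2}\le e^{-q}.\tag{8}
$$

*Step 2: induction on the scale.* For a dyadic cube $B$ of side $h\ge2$, define

$$
W_B=P_h\Big(\sum_{B'\text{ child of }B}W_{B'}\Big)P_h.
$$

For every dyadic cube $B$, let $J_B=\{(I,j):I\subset B,\ 1\le j\le K\}$. We construct functions $f_i^B$ and signed measures $g_i^B$, $i\in J_B$, such that

$$
\Big\|W_B-\sum_{i\in J_B}f_i^B\otimes g_i^B\Big\|_B\le e^{-qh},\qquad\|f_i^B\|_B,\ \|g_i^B\|_B\le e^{4h}.\tag{9}
$$

If $B'$ is a child of $B$ and $i\in J_{B'}$, they will also satisfy

$$
\|f_i^B-P_hf_i^{B'}\|_B,\ \ \|g_i^B-g_i^{B'}P_h\|_B\le e^{-qh/7}.\tag{10}
$$

For a unit cube, take $K$ identical copies $f_i^I=\gamma1_I$ and $g_i^I=\gamma\pi_IP_1$. Then (9) follows from (8) and (4).

Let $h\ge2$ and suppose the children of $B$ have been treated. Their index sets partition $J_B$, so we denote their factors simply by $f_i,g_i$, $i\in J_B$. Put

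$$
H=\sum_{B'}W_{B'}-\sum_{i\in J_B}f_i\otimes g_i .
$$

By (9) and Lemma 3(i),

$$
\|H\|_B^*\le2^pe^{h-qh/2},\qquad\|f_i\|_B^*,\ \|g_i\|_B^*\le e^{5h/2}.
$$

Let $M$ be the approximation of $P_h$ from Lemma 3(iii). Its rank is at most $r=C_2q^{2p+1}h^p$, and $|J_B|=3r$. The kernel $H'=MHP_h$ has rank at most $r$. For large $q$, Lemma 3 gives

$$
\|P_hHP_h-H'\|_B\le e^{-2qh},\qquad\|H'\|_B\le(2^h+1)2^h\|H\|_B^*\le e^{-qh/3}.
$$

Apply Auerbach's lemma to the span of the measures $H'(x,\cdot)$, with the norm $\|\cdot\|_B$. After rescaling the basis and adding zero terms if necessary, we get

$$
H'=\sum_{l=1}^ru_l\otimes v_l,\qquad\|u_l\|_B,\ \|v_l\|_B\le e^{-qh/6}.
$$

We now insert $H'$ into the existing terms. The vectors $\beta\in\mathbb R^{J_B}$ with

$$
M\Big(\sum_i\beta_if_i\Big)=0,\qquad\Big(\sum_i\beta_ig_i\Big)M=0\tag{11}
$$

form a subspace of dimension at least $3r-2r=r$. Choose orthonormal vectors $\beta^1,\dots,\beta^r$ in it and set

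$$
f_i^B=P_hf_i+\sum_l\beta_i^lu_l,\qquad g_i^B=g_iP_h+\sum_l\beta_i^lv_l.
$$

By orthonormality,

$$
\sum_if_i^B\otimes g_i^B=\sum_iP_hf_i\otimes g_iP_h+H'+\sum_l\Big[P_h\Big(\sum_i\beta_i^lf_i\Big)\otimes v_l+u_l\otimes\Big(\sum_i\beta_i^lg_i\Big)P_h\Big].
$$

By (11), we may replace $P_h$ by $P_h-M$ in the last sum. Its $B$-norm is thus at most $6r^2e^{5h/2}e^{-2qh}$. Since $W_B=\sum_iP_hf_i\otimes g_iP_h+P_hHP_h$, the error in (9) is at most

$$
(1+6r^2e^{5h/2})e^{-2qh}.
$$

This is below $e^{-qh}$ for large $q$, because $r$ is polynomial in $q$ and $h$. For the same reason $re^{-qh/6}\le e^{-qh/7}$, which gives (10). Finally, the new factors have norms at most $2^he^{5h/2}+1\le e^{4h}$. This completes the induction.

*Step 3: nonnegativity.* Write $n=2N+2$ or $n=2N+3$. It suffices to approximate $1_{D(n)}P_{2N+2}$, since we can then multiply by $P_1$. Choose a dyadic $h$ with $N/4<h\le N/2$, and put $t_h=2h-2$. For a cube $B$ of side $h$, the definition of $W_B$ gives

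$$
P_{N-t_h}W_BP_{N-t_h}=\sum_{I\subset B}P_NW_IP_N .
$$

By (9), this kernel is within $e^{-qh}$ of $\sum_{i\in J_B}\bar f_i\otimes\bar g_i$, where $\bar f_i=P_{N-t_h}f_i^B$ and $\bar g_i=g_i^BP_{N-t_h}$.

Let $i=(I,j)$. Then $\bar f_i-\gamma P_N1_I$ is a sum, over $h'=2,4,\dots,h$, of $P_{N-t_{h'}}$ applied to the difference in (10) for the cube of side $h'$ containing $I$. The same holds for $\bar g_i-\gamma\pi_IP_{N+1}$. Let $C_3$ and $\zeta=e^{-\theta N/16}$ be as in Lemma 4. Since $\gamma^{-1}$ grows polynomially in $q$, we have $\sum_{h'}e^{(C_3-q/7)h'}\le\gamma$ for large $q$. Lemma 4 now yields

$$
|\bar f_i-\gamma P_N1_I|\le\gamma(P_N1_I+\zeta),\qquad|\bar g_i-\gamma\pi_IP_{N+1}|\le\gamma(\pi_IP_{N+1}+g_i'),
$$

where $g_i'\ge0$ has mass at most $\zeta$. Thus $\bar f_i$ and $\bar g_i$ have norms at most $3$, and their negative parts have norms at most $\zeta$. Replacing both by their positive parts changes $\bar f_i\otimes\bar g_i$ by at most $6\zeta$.

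*Step 4: counting.* Insert (7) into $P_{2N+2}=P_NP_2P_N$. Keep only those $I$ that lie in a cube of side $h$ meeting $D(2n)$. There are at most $C$ such cubes, and they contain at most $Cn^p$ unit cubes. For $x\in D(n)$, the omitted mass is at most

$$
\mathbb P_x[Y_N\notin D(2n)]+\mathbb P_x[Y_{N+1}\notin D(2n)]\le2^{n+1}e^{-8n}
$$

by (5). Each retained $I$ contributes $K$ terms from Step 3 and a bounded number of terms from $P_N\Psi S_IP_N$. The total error is at most $C(e^{-qh}+n^p\zeta+e^{-n})\le Ce^{-cn}$. □

We next combine these approximations into an exact expansion.

**Theorem 1** *Under Assumption D, there are probability measures $\omega_i$ and Borel functions $\varphi_i\ge0$ such that, for all $x\in\mathbb R^p$ and $k\ge1$,*

$$
\mu(x,\cdot)=\sum_{i\ge1}\varphi_i(x)\,\omega_i,\qquad\sum_{i>k}\varphi_i(x)\le C\exp\big(C|x|^2-ck^{1/p}\big).\tag{12}
$$

**Proof** First we show that, for any $\beta,R\ge1$, there is a kernel $M$ of nonnegative rank at most $C(\beta R^2)^p$ with

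$$
\|1_{D(R)}(\mu_{1/3}-M)\|\le e^{-\beta R^2}.\tag{13}
$$

Let $n$ be the least multiple of $3$ exceeding $C'\beta R^2$, where $C'$ is a large constant. Replace $m$ by $m1_{D(\sqrt n)}$. This does not alter the law of $X$ until $|X|$ reaches $\sqrt n$. By Proposition 1(i), it changes $1_{D(R)}\mu_{1/3}$ by at most $Ce^{CR^2-cn}$. Remark 1 applies to the modified diffusion, and the rescaled image of $D(R)$ lies in $D(n/3)$. Proposition 2, at time $n/3$, gives (13).

Put $\chi(x)=e^{-C_0(1+|x|^2)}$ and $\pi=\mu_{5/6}(0,\cdot)$. By Proposition 1(iii),

$$
\Gamma=\mu_{1/3}-\chi\otimes\mu_{1/6}(0,\cdot)\ge0,\qquad\mu_{1/3}(x,\cdot)\le\chi(x)^{-1}\pi,
$$

and we have $\mu=\chi\otimes\pi+\Gamma\mu_{1/3}\mu_{1/3}$. Let $D_j=D(2^j)$, let $M_j$ satisfy (13) with $R=2^j$, and define

$$
U_j(M)=1_{D_j}\Gamma1_{D_j}M1_{D_j}\mu_{1/3}.
$$

Put $\delta_j=\exp(-4^j)$ for $j\ge2$, and $\delta_1=1-\sum_{j\ge2}\delta_j$. Define $G_1=U_1(M_1)+\delta_1\chi\otimes\pi$ and, for $j\ge2$,

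$$
G_j=\big[U_j(M_j)-U_{j-1}(M_j)\big]+\big[\delta_j\chi\otimes\pi+H_j\big],\qquad H_j=U_{j-1}(M_j-M_{j-1}).
$$

Changing the three indicators one at a time shows that the nonnegative rank of the first bracket is at most three times that of $M_j$.

The kernel $H_j$ has rank at most an integer $r_j\le C(\beta4^j)^p$. By (13),

$$
|H_j(x,\cdot)|\le2e^{-\beta4^{j-1}}e^{2C_0(1+4^{j-1})}\chi(x)\pi\le\frac{\delta_j}{r_j}\chi(x)\pi
$$

for all $j\ge2$, once $\beta$ is fixed large enough. By Auerbach's lemma in $L^\infty(\pi)$,

$$
H_j=\frac{\delta_j}{r_j}\sum_{l=1}^{r_j}(u_l\chi)\otimes(v_l\pi),\qquad|u_l|,\ |v_l|\le1.
$$

The identity $1+uv=\frac12(1+u)(1+v)+\frac12(1-u)(1-v)$ shows that the second bracket has nonnegative rank at most $2r_j$. Hence $G_j$ has nonnegative rank at most $C4^{jp}$.

The partial sums telescope:

$$
G_1+\dots+G_j=U_j(M_j)+\Big(1-\sum_{l>j}\delta_l\Big)\chi\otimes\pi .
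$$

At any $x$, their distance from $\mu(x,\cdot)$ is at most

$$
e^{-\beta4^j}+\sum_{l>j}\delta_l+\mathbb P_x\Big[\sup_{s\le1}|X_s|>2^j\Big]\le Ce^{C|x|^2-c4^j}.
$$

Thus $\mu=\sum_jG_j$. List the nonzero terms of $G_1,G_2,\dots$ in this order and normalize their measures. The first $j$ blocks contain at most $C4^{jp}$ terms, which proves (12). □

Write $r_k(x,\cdot)=\sum_{i>k}\varphi_i(x)\omega_i$ for the remainder. Its mass is at most one, so we may raise the bound in (12) to a small power. Proposition 1(i) then gives

$$
\mathbb E\,r_k(\xi_t,\mathbb R^p)\le Ce^{-ck^{1/p}},\qquad0\le t\le T.\tag{14}
$$

The following Proposition is a converse to Proposition 2. It holds even for signed factors.

**Proposition 3** *There are constants $K,\beta,N_0$, depending only on $p$ and $\theta$, with the following property. For every $\theta$-regular semigroup and every integer $N\ge N_0$, no kernel of rank at most $N^p$ is within $e^{-\beta N}$ of $1_{D(KN)}P_{2N}$.*

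**Proof** For an integer $K$, let $D=[-KN,KN)^p$, which consists of $V=(2KN)^p$ unit cubes. Put $A=(1_DP_1)^2$. With $S_I$ from Lemma 1 at an integer level $L$, define

$$
A_L=1_D\Phi1_DP_1+1_D\Psi\sum_{I\subset D}S_I .
$$

Then $0\le A_L\le A$ and $\|A-A_L\|\le e^{-L}$, and the nonnegative rank of $A_L$ is at most $2C_1VL^{p+1}$.

Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $A_L$, in order of decreasing modulus and with algebraic multiplicities. The trace of $f\otimes g$ is $\int f\,dg$. By (6),

$$
\sum_j|\lambda_j|\ge\operatorname{tr}A_L\ge\theta\sum_{I\subset D}\int_IP_1(y,I)\,\pi_I(dy)\ge\theta^2V/4 .
$$

For every integer $l\ge1$, the kernel $A_L$ is within $2e^{-l}$ of $A_{\min(l,L)}$. By Lemma 5, $|\lambda_j|\le13e^{-l/2}$ whenever $j\ge4C_1Vl^{p+1}$. Consequently, $\sum_{j>C'V}|\lambda_j|\le\theta^2V/16$ for some $C'=C'(p,\theta)$. Put $\varepsilon_0=\theta^2/(16C')$. As all $|\lambda_j|\le1$, it follows that

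$$
\#\{j:|\lambda_j|\ge\varepsilon_0\}\ge\theta^2V/8,\tag{15}
$$

for all $K$, $N$ and $L$.

Choose $\beta$ with $e^{-\beta/2}\le\varepsilon_0/16$. By (5), there is an integer $d=d(p,\theta)$ such that the chain moves a distance of at least $dN$ within $2N$ steps with probability at most $e^{-\beta N}$. For $K>2d$, put

$$
D'=[-(K-d)N,(K-d)N)^p,\qquad D''=D\setminus[-(K-2d)N,(K-2d)N)^p .
$$

Then $A^N$ is within $e^{-\beta N}$ of

$$
1_{D'}P_{2N}+1_{D\setminus D'}(1_{D''}P_1)^{2N}.
$$

The set $D''$ has at most $2pdV/K$ unit cubes. Apply Lemma 2 at level $\lceil4\beta+4\rceil$. For $N\ge N_0(K)$, it shows that the second term is within $e^{-\beta N}$ of a kernel of rank at most $C''V/K$, where $C''$ does not depend on $K$.

Suppose that $1_{D(KN)}P_{2N}$ were within $e^{-\beta N}$ of a kernel of rank at most $N^p$. Take $L$ with $Ne^{-L}\le e^{-\beta N}$. The two terms above involve disjoint sets of starting points, so $A_L^N$ is within $3e^{-\beta N}$ of a kernel of rank at most $k=N^p+\lfloor C''V/K\rfloor$. By Lemma 5,

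$$
|\lambda_{2k}|^N\le9\sqrt3\,e^{-\beta N/2}<\varepsilon_0^N .
$$

If $K$ is large, then $2k<\theta^2V/8$, which contradicts (15). □

We can now prove (1).

**Theorem 2** *Let Assumption D hold.*

*(i) Let $\iota$ be the identity or the coordinatewise exponential on $\mathbb R^p$. For every $k>2^p$, there is a bounded $k$-state model $\varsigma$ such that*

$$
\mathbf d(\iota(\xi),\iota(\varsigma))\le Ce^{-ck^{1/p}}
$$

*and, almost surely,*

$$
\mathbb E(\iota(\varsigma_t)\mid\varsigma_{t-1})=\int\iota(y)\,\mu(\varsigma_{t-1},dy),\qquad1\le t\le T.\tag{16}
$$

*(ii) If $\sup|m|\le\Lambda$ and $T\ge2$, then every $k$-state model satisfies $\mathbf d(\xi,\varsigma)\ge e^{-Ck^{1/p}}$.*

*In particular, under the conditions of (ii), the least number of states giving nested distance at most $\varepsilon$ is of exact order $\log^p(1/\varepsilon)$ as $\varepsilon\to0$.*

**Remark 2** By (16), every pointwise inequality between the current value of $\iota(\xi)$ and its next conditional mean also holds for $\iota(\varsigma)$. This includes the discounted supermartingale condition (32) of Šmíd and Kozmík (2024). The construction does not depend on the decision problem.

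**Proof** (i) It suffices to construct a model with $k+2^p$ states for each $k\ge1$. Put $R=k^{1/(2p)}$ and

$$
\tilde\mu(x,dy)=(1-e^{-R^2})\sum_{i\le k}\varphi_i(x)1_{D(R)}(y)\,\omega_i(dy).
$$

Write $\mu(x,\cdot)=\tilde\mu(x,\cdot)+\delta(x)\bar r(x,\cdot)$, where $\bar r$ is a probability kernel. Then $\delta\ge e^{-R^2}$. By (14) and Proposition 1(i), $\mathbb E\delta(\xi_t)\le Ce^{-cR^2}$.

Put $R_0=R+|\xi_0|$ and $R_t=C'R_{t-1}$, where $C'$ is a large constant. For $x\in D(R_{t-1})$, the bound $\bar r\le e^{R^2}\mu$ gives $\int e^{c|y|^2}\bar r(x,dy)\le Ce^{CR_{t-1}^2}$. For $s\ge2/c$, we have

$$
e^{|y|}\le e^s+e^{c|y|^2-cs^2/2}.
$$

Taking for $s$ a large multiple of $R_{t-1}$, we obtain $\int e^{|y|}\bar r(x,dy)\le e^{R_t}$. By Jensen's inequality, the $\bar r(x,\cdot)$-mean of $\iota$ therefore lies in the box $\iota(D(R_t))$.

As in Madansky (1959), write this mean as a convex combination of the $2^p$ vertices of the box, with multilinear weights. Let $\tau_t(x,\cdot)$ be the corresponding law on the vertices of $D(R_t)$, and set

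$$
\nu_t(x,\cdot)=\tilde\mu(x,\cdot)+\delta(x)\tau_t(x,\cdot),\qquad x\in D(R_{t-1}).
$$

For other $x$, put $\nu_t(x,\cdot)=\nu_t(0,\cdot)$. This defines a model with $k+2^p$ states. It satisfies $\varsigma_t\in D(R_t)$ and (16).

While $\xi$ and $\varsigma$ agree, let them use the common part $\tilde\mu$ together, and couple the remainders independently. When they differ, couple them independently. This is a nested transportation, and the paths differ with probability at most $\sum_t\mathbb E\delta(\xi_{t-1})\le Ce^{-cR^2}$. By the Cauchy–Schwarz inequality, its cost after applying $\iota$ is at most $Ce^{R_T-cR^2}$. As $R_T\le CR$, (i) follows.

(ii) Let $\omega_{2,1},\dots,\omega_{2,k}$ be the components of $\nu_2$, and put

$$
\Delta(z)=\min_{\phi}\Big\|\Big(\mu(z,\cdot)-\sum_i\phi_i\omega_{2,i}\Big)\mu_{1/2}\Big\|,
$$

where $\phi$ runs through the unit simplex. The expression is continuous in $(z,\phi)$, so there is a Borel minimizer $\phi(z)$.

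The drift is bounded, so Proposition 1(ii) gives $\|\mu_{1/2}(y,\cdot)-\mu_{1/2}(y',\cdot)\|\le C|y-y'|^\theta$ for all $y,y'$. Under any nested transportation we thus have

$$
\Delta(\xi_1)\le C\,\mathbb E\big(|\xi_2-\varsigma_2|^\theta\mid\xi_1,\varsigma_1\big).
$$

By Jensen's inequality, $\mathbb E\Delta(\xi_1)\le C\mathbf d(\xi,\varsigma)^\theta$.

The kernel $M=\sum_i(\mu_{1/2}\phi_i)\otimes(\omega_{2,i}\mu_{1/2})$ has rank at most $k$. Since $\mu_2=\mu_{1/2}\mu\mu_{1/2}$, Proposition 1(iii) gives

$$
\|\mu_2(x,\cdot)-M(x,\cdot)\|\le\int\Delta(z)\mu_{1/2}(x,dz)\le Ce^{C|x|^2}\mathbf d(\xi,\varsigma)^\theta.
$$

Take $N=\lceil\max(N_0,k^{1/p})\rceil$ and rescale as in Remark 1 with $n=N$. Then $\mu_2$ becomes $P_{2N}$, and $D(\kappa K\sqrt N)$ becomes $D(KN)$. Proposition 3 gives $e^{-\beta N}\le Ce^{CN}\mathbf d(\xi,\varsigma)^\theta$, which proves (ii). □

**Example 1** Let $\xi$ be the vector of log-prices in a time-homogeneous local volatility model, with bounded drift and a bounded, continuous, uniformly positive definite covariance. Both bounds in (1) apply. If the prices are martingales, Theorem 2(i) approximates the prices themselves by an exact martingale. This includes geometric Brownian motion, which the convergence result of Šmíd and Kozmík (2024, Example 2) did not cover for their scheme.

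**Example 2** Nondegenerate mean-reverting models with a drift of linear growth satisfy Assumption D. Theorem 1 and Theorem 2(i) apply to them, even if the drift jumps at thresholds.

## 5 Approximation of the multistage problem

A small nested distance need not imply a small error in (2), since the approximate problem may be unbounded. We therefore work directly with the exact expansion. The dynamic programming equations are $Q_T=0$ and

$$
\begin{aligned}
V_t(x,y,\eta)&=\inf\{c_t'x_t+Q_t(x_t,y):x_t\text{ feasible given }x,y,\eta\},\\
Q_t(x,y)&=\inf_u\int\mathbb E\,\psi\big(u,V_{t+1}(x,y',\eta_{t+1})\big)\,\mu(y,dy'),
\end{aligned}
$$

with $v=V_0$. By Theorem 1,

$$
Q_t(x,y)=\inf_u\sum_{i\ge1}\varphi_i(y)F_{t,i}(x,u),\qquad F_{t,i}(x,u)=\int\mathbb E\,\psi\big(u,V_{t+1}(x,y',\eta_{t+1})\big)\,\omega_i(dy').
$$

The functions $F_{t,i}$ are convex and do not depend on $y$, so each of them can be represented by one collection of cuts. Treating $u$ as an additional state variable is standard (Shapiro 2011).

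**Assumption P** There are convex sets $\mathcal X_t$ such that the feasible set of stage $t$ is nonempty and contained in $\mathcal X_t$, for $t=0$ and whenever $x_{t-1}\in\mathcal X_{t-1}$. For $t\ge1$, we are given functions $\underline V_t$, convex in $x$ and integrable under each $\mu(y,\cdot)\otimes\mathcal L(\eta_t)$, such that

$$
0\le V_t(x,y,\eta)-\underline V_t(x,y,\eta)\le G(\eta)e^{\Lambda|y|},\qquad x\in\mathcal X_{t-1},
$$

where $\mathbb EG(\eta_t)<\infty$. As usual, the value functions are assumed to be measurable.

Such minorants exist if the sets $\mathcal X_t$ are bounded and $|c_t|\le C(1+|\xi_t|)$. Section 6 gives an example with unbounded decisions.

We keep $k$ collections of cuts and use $\underline V$ on the remainder. Put $Q_T^k=0$ and

$$
\begin{aligned}
V_t^k&=\max\big\{\underline V_t,\ \inf\{c_t'x_t+Q_t^k(x_t,y):x_t\text{ feasible}\}\big\},\\
F_{t,i}^k(x,u)&=\int\mathbb E\,\psi\big(u,V_{t+1}^k(x,y',\eta_{t+1})\big)\,\omega_i(dy'),\\
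Q_t^k(x,y)&=\inf_u\Big\{\sum_{i\le k}\varphi_i(y)F_{t,i}^k(x,u)+\int\mathbb E\,\psi\big(u,\underline V_{t+1}(x,y',\eta_{t+1})\big)\,r_k(y,dy')\Big\}.
\end{aligned}
$$

Let $v^k$ be the infimum of $c_0'x_0+Q_0^k(x_0,\xi_0)$ over feasible $x_0$.

**Theorem 3** *Let Assumptions D and P hold. The functions $F_{t,i}^k$ are convex and $F_{t,i}^k\le F_{t,i}$, so their cuts are valid for the original problem. Moreover,*

$$
v^k\le v\le v^k+Ce^{-ck^{1/p}}.
$$

*Any measurable policy that minimizes $c_t'x_t+Q_t^k(x_t,\xi_t)$ at every stage has objective value at most $v^k+Ce^{-ck^{1/p}}$ under the true process. Here $C$ may also depend on $\lambda$, $\alpha$ and $\max_t\mathbb EG(\eta_t)$.*

**Proof** The function $\psi$ is jointly convex. In $z$, it is nondecreasing and Lipschitz with constant $L=1-\lambda+\lambda/\alpha$. Backward induction gives convexity, together with $\underline V_t\le V_t^k\le V_t$, $F_{t,i}^k\le F_{t,i}$ and $Q_t^k\le Q_t$.

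Define $e_T=0$ and

$$
e_t(y)=L\int e_{t+1}(y')\mu(y,dy')+L\,\mathbb EG(\eta_{t+1})\int e^{\Lambda|y'|}r_k(y,dy').
$$

The same induction shows that $Q_t-Q_t^k\le e_t$ and $V_t-V_t^k\le e_t$, uniformly in the decisions. Since $r_k\le\mu$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\int e^{\Lambda|y'|}r_k(\xi_t,dy')\le\big(\mathbb Ee^{2\Lambda|\xi_{t+1}|}\big)^{1/2}\big(\mathbb Er_k(\xi_t,\mathbb R^p)\big)^{1/2}.
$$

By (14), $\mathbb Ee_t(\xi_t)\le Ce^{-ck^{1/p}}$ for all $t$. The case $t=0$ proves the bounds on $v$.

Let $Z_t$ be the true nested cost of the policy from stage $t$ on, and evaluate $V_t$ along the policy. Then $Z_t\ge V_t$ and $Z_T=V_T$. For $t<T$,

$$
Z_t\le c_t'x_t+Q_t^k(x_t,\xi_t)+e_t(\xi_t)+L\,\mathbb E(Z_{t+1}-V_{t+1}\mid\mathcal F_t).
$$

The sum of the first two terms is at most $V_t$, and it equals $v^k$ for $t=0$. Iterating, we get $Z_0\le v^k+\sum_tL^t\,\mathbb Ee_t(\xi_t)$. □

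**Remark 3** The measures $\omega_i$ do not depend on $k$. Cuts computed with few states therefore remain valid for the original problem when more states are added.

## 6 Application

We return to the production and emission trading problem of Šmíd and Kozmík (2024, Sect. 6), with any finite horizon. A company chooses its production $x_t$, which is bounded and may be zero. It also chooses its holding $u_t\ge0$ of allowances, which is unbounded except for the terminal condition $u_T=0$. The cost of stage $t\ge1$ is

$$
\varrho^t\big(\Pi_t(u_t-u_{t-1}+\bar h'x_{t-1})-M_t'x_{t-1}\big).
$$

Here $\varrho\in(0,1]$ is the discount factor, $\bar h$ is the vector of unit emissions, and the margins $M_t$ are independent and integrable.

Let the allowance price be $\Pi_t=e^{\xi_t}$, where $a(x)=s(x)^2$ and $m(x)=-s(x)^2/2$. The volatility $s$ may be any Borel function bounded above and away from zero; the original study takes it constant. Assumption D holds with $p=1$, and $\Pi$ is a martingale.

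We check Assumption P. Selling all allowances and stopping production gives

$$
V_t\le-\varrho^t\Pi_tu_{t-1}+C(|M_t|+\Pi_t).
$$

Mean-CVaR dominates the expectation, and $\varrho\,\mathbb E(\Pi_{t+1}\mid\mathcal F_t)\le\Pi_t$. Backward induction therefore gives

$$
V_t\ge\underline V_t:=-\varrho^t\Pi_tu_{t-1}-C(1+|M_t|+\Pi_t).
$$

This minorant is affine in the decisions, and $V_t-\underline V_t\le C(1+|M_t|)e^{|\xi_t|}$.

By Theorem 3, $k$ collections of cuts per stage give a valid lower bound and a policy whose true loss is at most $Ce^{-ck}$. The exponential rate suggested by the experiments of Šmíd and Kozmík is thus attainable, with the skeleton constructed here. Alternatively, Theorem 2(i) gives a $k$-state price process that is an exact martingale, at nested distance at most $Ce^{-ck}$. By their Proposition 7 and Remark 8, the corresponding approximate problem is bounded without any adjustment.

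## 7 Conclusions

For diffusions satisfying Assumption D and a fixed horizon, order $\log^p(1/\varepsilon)$ Markov states give nested distance $\varepsilon$, with exact conditional means. Under Assumption P, the same order suffices for valid bounds and an $\varepsilon$-optimal policy. For bounded drift and $T\ge2$, no diffusion of the class can be approximated in nested distance with a smaller order, although a particular decision problem may of course be easier.

These results count collections of cuts. They do not bound the work needed to compute the $\varphi_i$ or to integrate against the $\omega_i$, and the constants in our proofs are large. An efficient implementation remains to be found.

Two theoretical questions also remain. The first is whether the lower bound holds for every drift of linear growth. The second is the exact order when the coefficients vary roughly in time within a stage, because Lemma 4 relies on time homogeneity.

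## A Auxiliary results

In Lemmas 1–4, $(P_s)$ is $\theta$-regular, and $C_1,C_2,C_3$ are integers depending only on $p$ and $\theta$. The first Lemma uses the splitting technique of Nummelin (1978).

**Lemma 1** *For every unit cube $I$ and integer $L\ge1$, we have $1_IP_1=S_I+E_I$, where $S_I$ has nonnegative rank at most $C_1L^{p+1}$, $E_I\ge0$ and $\|E_I\|\le e^{-L}$.*

**Proof** Put $n=\lceil(L+1)/\theta\rceil$, $s=1/n$ and $d^2=(L+1+\log2n)/8$. Partition $\mathbb R^p$ into cubes $O$ of side $\sqrt s$ with centers $z_O$. Let $\mathcal O$ consist of those that meet $\{|y-z_I|\le d+1\}$, so that $|\mathcal O|\le CL^p$. By (3),

$$
\Phi_s=\theta\sum_{O\in\mathcal O}1_O\otimes P_{s/2}(z_O,\cdot)\le P_s .
$$

With $\Psi_s=P_s-\Phi_s$, we have

$$
P_1=\sum_{i=0}^{n-1}\Psi_s^i\Phi_sP_s^{n-1-i}+\Psi_s^n .
$$

The sum has nonnegative rank at most $n|\mathcal O|\le C_1L^{p+1}$. On $\bigcup\mathcal O$, the kernel $\Psi_s$ has mass $1-\theta$. Hence, for $x\in I$, condition (4) gives

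$$
\Psi_s^n(x,\mathbb R^p)\le(1-\theta)^n+\sum_{i<n}\mathbb P_x[|Y_{is}-x|>d]\le e^{-L-1}+2ne^{-8d^2}\le e^{-L}.
$$

Take $E_I=1_I\Psi_s^n$. □

**Lemma 2** *Let $D$ be a union of $V$ unit cubes, and let $n\ge2$ and $L\ge1$ be integers. Then $(1_DP_1)^n$ is within $2\theta^{-1}Ve^{-L(n-1)/4}$ of a kernel of rank at most $2C_1VL^{p+1}$.*

**Proof** By Lemma 1, $A=1_DP_1=S+E$, where $S$ has rank at most $r=C_1VL^{p+1}$, $0\le E\le A$ and $\|E\|\le e^{-L}$. Put

$$
\varpi_0=V^{-1}\sum_{I\subset D}P_2(z_I,\cdot),\qquad\varpi_i=\varpi_0A^i.
$$

We have $(Af)^2\le A(f^2)$ and $(Ef)^2\le e^{-L}A(f^2)$. So, as an operator from $L^2(\varpi_i)$ to $L^2(\varpi_{i-1})$, $A$ has singular values (approximation numbers) $s_j\le1$, with $s_j\le e^{-L/2}$ for $j>r$.

The product $s_1\cdots s_{2r}$ is the norm of the $2r$-th exterior power, so it is submultiplicative (Horn 1950). Therefore $s_{2r}(A^{n-1})\le e^{-L(n-1)/4}$. Choose an operator $M':L^2(\varpi_{n-1})\to L^2(\varpi_0)$ of rank at most $2r$, at distance at most $2e^{-L(n-1)/4}$ from $A^{n-1}$.

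By (3), $A(x,\cdot)\le\theta^{-1}V\varpi_0$ for all $x$. Thus $AM'$ is a kernel of rank at most $2r$ and, for $|f|\le1$,

$$
|A^nf-AM'f|\le\theta^{-1}V\|(A^{n-1}-M')f\|_{L^2(\varpi_0)}\le2\theta^{-1}Ve^{-L(n-1)/4}.\qquad\square
$$

**Lemma 3** *Let $B$ be a dyadic cube of side $h\ge2$, let $B'$ be a child of $B$, and put $w=w_B$.*

*(i) $w^{3/2}\le e^{h/2}w_{B'}$.*

*(ii) $\|wP_hw^{-3/2}\|\le2^h$ and $\|w^{-3/2}P_hw\|\le2^h$.*

*(iii) For every integer $q\ge1$, there is a kernel $M$ of rank at most $C_2q^{2p+1}h^p$ with*

$$
\|w(P_h-M)w^{-3/2}\|\le e^{-2qh},\qquad\|w^{-3/2}(P_h-M)w\|\le e^{-2qh}.
$$

**Proof** Part (i) follows from $\frac32|x-z_B|^2\le2|x-z_{B'}|^2+6(h/4)^2$.

The inequality $\frac98(u+v)^2\le\frac{11}8u^2+8v^2$ gives

$$
\max\Big(\frac{w(y)}{w(x)^{3/2}},\frac{w(x)}{w(y)^{3/2}}\Big)\le\big(w(x)w(y)\big)^{-1/8}e^{8|x-y|^2/h}.\tag{17}
$$

Together with (5), this proves (ii).

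For (iii), put $d^2=16(q+1)$ and $U=\{|x-z_B|\le dh\}$. By (17) and (5), both weighted norms of $P_h-1_UP_h1_U$ are at most $2^he^{-d^2h/8}\le\frac13e^{-2qh}$. On $U\times U$, the left-hand side of (17) is at most $e^{d^2h}$.

Let $D$ be the union of the unit cubes meeting $\{|x-z_B|\le2dh\}$; there are at most $(5dh)^p$ of them. By (5),

$$
\|1_U(P_h-(1_DP_1)^h)\|\le2^he^{-8d^2h}\le\tfrac13e^{-d^2h-2qh}.
$$

Lemma 2, with $L$ a large constant multiple of $q$, gives a kernel $M'$ of rank at most $C_2q^{2p+1}h^p$ within $\frac13e^{-d^2h-2qh}$ of $(1_DP_1)^h$. Take $M=1_UM'1_U$. □

The next Lemma reverses the direction of time in (3), up to an exponentially small error. The binomial expansion in its proof is a familiar device for lazy Markov chains.

**Lemma 4** *Let $I\subset B$ be dyadic cubes of sides $1$ and $h$. Let $t,N$ be integers with $0\le t\le2h$ and $t<N$, and put $\zeta=e^{-\theta N/16}$. If $\|f\|_B\le1$ and $\|g\|_B\le1$, then*

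$$
P_{N-t}|f|\le e^{C_3h}(P_N1_I+\zeta),\qquad|g|P_{N-t}\le e^{C_3h}(\pi_IP_{N+1}+g'),
$$

*where $g'\ge0$ has mass at most $\zeta$.*

**Proof** By (3), $P_2=\theta P_1+(1-\theta)P'$, where $P'$ is a Markov kernel commuting with $P_1$. Let $n=\lceil N/2\rceil$ and $b_{n,j}=\binom nj\theta^j(1-\theta)^{n-j}$. Then

$$
P_{2n}=\sum_{j=0}^nb_{n,j}P_1^j(P')^{n-j},\qquad P_{2n-1}=\sum_{j=1}^nb_{n-1,j-1}P_1^j(P')^{n-j}.
$$

For $j\ge\theta n/2$, we have $b_{n,j}/b_{n-1,j-1}=\theta n/j\le2$. By Chernoff's bound, the other weights $b_{n,j}$ sum to at most $e^{-\theta n/8}\le\zeta$. Hence $P_{2n}\le2P_{2n-1}+Z$, with $Z\ge0$ and $\|Z\|\le\zeta$. Multiplying by powers of $P_1$ and iterating, we get, for integers $l\ge N$ and $j\ge1$,

$$
P_{l+j}\le2^j(P_l+Z_{l,j}),\qquad Z_{l,j}\ge0,\quad\|Z_{l,j}\|\le\zeta.\tag{18}
$$

Iterating (3) gives

$$
P_l(y,\cdot)\le\theta^{-j}P_{l+j}(x,\cdot)\qquad\text{for integers }l\ge1,\ j\ge|x-y|.\tag{19}
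$$

For $j\ge1$, let $O_j=\{y:j-2<|y-z_I|\le j-1\}$. For $y\in O_j$, (6) and (19) give $P_{t+j}(y,I)\ge\theta^{t+j}/2$. By (18),

$$
P_{N-t}1_{O_j}\le2\theta^{-t}(2/\theta)^j(P_N1_I+\zeta).
$$

For $y\in O_j$ and $x\in I$, (19) also gives $P_{N-t}(y,\cdot)\le\theta^{-t-j-1}P_{N+1+j}(x,\cdot)$. Integrating over $x\in I$ against $\pi_I$ and using (18), we obtain

$$
P_{N-t}(y,\cdot)\le2\theta^{-t-1}(2/\theta)^j(\pi_IP_{N+1}+\pi_IZ_{N+1,j}).
$$

On $O_j$ we have $j\le|y-z_B|+h/2+2$. Completing the square gives $(4/\theta)^j\le e^{Ch}w_B(y)$. So both $\sup_{O_j}|f|$ and $|g|(O_j)$ are at most $e^{Ch}(\theta/4)^j$. Summing over $j$ proves the Lemma, with $g'=\sum_j2^{-j}\pi_IZ_{N+1,j}$. □

The last Lemma is an instance of the volume argument of Carl and Triebel (1980).

**Lemma 5** *Let $M$ be a kernel of finite rank with $\|M\|\le1$. Suppose that it is within $\varepsilon\in(0,1]$ of a kernel $M'$ of rank at most $k$, where $k\ge1$. Then the $2k$-th largest eigenvalue of $M$ in modulus satisfies $|\lambda_{2k}|\le9\sqrt\varepsilon$.*

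**Proof** Suppose $\lambda_{2k}\ne0$. Let $E$ be an invariant space of complex bounded functions, of dimension $2k$, on which $M$ has eigenvalues $\lambda_1,\dots,\lambda_{2k}$. The image of the unit ball of $E$ under $M'$ lies in a ball of radius $2$ in a space of real dimension at most $2k$. It can therefore be covered by $(5/\varepsilon)^{2k}$ balls of radius $\varepsilon$. Hence its image under $M$ can be covered by the same number of balls in $E$ of radius $4\varepsilon$. Comparing volumes gives

$$
|\lambda_{2k}|^{4k}\le|\det(M|_E)|^2\le(5/\varepsilon)^{2k}(4\varepsilon)^{4k}=(80\varepsilon)^{2k}.\qquad\square
$$
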